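\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Counting Proof of Posterior Consistency\\ for Multistate Transition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amortized Bayesian inference for multistate transition models conditions on a summary built from interval transition counts. Zhu and Zhang (2026) proved that the resulting posterior is consistent by establishing uniform convergence of the log-likelihood and analyzing its limit. We prove the same theorem, under the same assumptions, by counting. The multinomial theorem shows that each count table with enough subjects at risk contributes an exponentially small amount to the expected posterior mass away from the true parameter, and there are only polynomially many tables. The argument uses no law of large numbers, concentration inequality, test, or limiting log-likelihood, and it gives a bound at every sample size. Consistency of the neural posterior and of its mean then follows from two elementary inequalities.
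\end{abstract}

\section{Introduction}

Multistate transition models describe how subjects move among finitely many states, such as the stages of a disease. When states are recorded only at scheduled visits, the data can be reduced to tables of transition counts. The AIM procedure of \citet{zhu2026} trains a neural network to approximate the posterior given a summary of these tables. Its justification rests on their Theorem~1, which states that the summary posterior concentrates at the true parameter. Their Theorems~3 and~4 carry this conclusion over to the neural posterior and its mean.

The original proof proceeds through the limit of the log-likelihood. It establishes sufficiency of the counts, applies a law of large numbers to every cell, and makes the convergence uniform in the parameter by bounding the log-probabilities. It then expresses the limit through Kullback--Leibler divergences and transfers the resulting estimates back to the numerator and denominator of Bayes' formula.

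The general literature offers other routes. Discrete observations were treated by \citet{freedman1963}, and \citet{diaconis1990} gave sharp entropy bounds for multinomial posteriors. The theorem of \citet{schwartz1965} uses exponentially consistent tests and underlies the recent parametric results of \citet{bariletto2025}. \citet{walkerhjort2001}, \citet{walker2004}, and \citet{choi2008} work with the Hellinger affinity in place of tests. For approximate Bayesian computation, \citet{frazier2018} start from a deviation inequality for the summary. Each route has a separate step that controls the random fluctuations of the likelihood or the data.

We show that for count summaries this step can be replaced by counting the possible tables. One application of Bayes' formula bounds the \emph{square} of a table's probability times the posterior mass that the table places away from the truth. Taking square roots and summing over tables finishes the proof. The ingredients are classical. The closest precedent is \citet[Theorem~4]{walker2004}, who uses the affinity, bounds posterior probabilities by their square roots, and sums over a covering of the parameter space. Our sum runs over the values of the summary, and the observation that these are polynomially many belongs to the method of types \citep{csiszar1998}. The contribution here is the combination, which we have not seen elsewhere. No result of \citet{zhu2026} is assumed.

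Section~\ref{sec:method} sets out the model and the summary. Section~\ref{sec:theory} proves the three consistency theorems, and Section~\ref{sec:discussion} compares the argument with earlier ones. An appendix shows how the identifiability assumption can be checked.

\section{Method}
\label{sec:method}

\subsection{Continuous time multistate model}

We work in the fixed-schedule, discretized-covariate setting of \citet{zhu2026}. Each of $N$ subjects belongs to one of $G$ strata, and stratum $g$ has covariate value $\bar z_g\in\mathbb R^p$. Given their strata, the subjects follow independent Markov chains $X_i(t)$ on $\{1,\ldots,S\}$. The generator $Q_g(\theta)$ of stratum $g$ has intensity
\[
\exp\{\beta_{rs,0}+\bar z_g^\top\beta_{rs}\}
\]
on each edge $(r,s)$ of a fixed transition graph, and no other transitions are allowed. The parameter $\theta\in\Theta\subset\mathbb R^m$ collects the coefficients. The law of the strata and initial states does not involve $\theta$.

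States are recorded at times $0=t_0<\cdots<t_T$. A \emph{row} is a triple $j=(k,g,r)$ consisting of an interval, a stratum, and an origin state. Its transition probabilities are
\[
p_{js}(\theta)=\bigl[\exp\{(t_k-t_{k-1})Q_g(\theta)\}\bigr]_{rs},
\qquad
p_j(\theta)=(p_{j1}(\theta),\ldots,p_{jS}(\theta)).
\]

\subsection{Summary statistics}

For $j=(k,g,r)$, let $n_{js}$ count the subjects of stratum $g$ who are in state $r$ at $t_{k-1}$ and in state $s$ at $t_k$, and put $n_j=\sum_s n_{js}$. The \emph{table} $n=(n_{js})$ has $D=GTS^2$ entries. They lie in $\{0,\ldots,N\}$ and sum to $NT$. In particular, there are at most $(N+1)^D$ possible tables.

Let $N_g$ be the size of stratum $g$. The summary $S_N$ lists the proportions $n_{js}/N_g$, the state occupancy proportions in each stratum at each visit, and the stratum proportions $N_g/N$. Proportions within an empty stratum are set to zero. Multiplying $n_{js}/N_g$ by $N_g/N$ recovers $n_{js}/N$. Conversely, the stratum sizes and occupancy counts are margins of $n$. Conditioning on $S_N$ is therefore the same as conditioning on $n$.

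Given the history up to the start of its interval, the $n_j$ subjects in row $j$ choose their destinations independently from $p_j(\theta)$. Multiplying over successive intervals gives the product-multinomial law \citep{anderson1957}: for each possible table $x$, with row totals $x_j$,
\begin{equation}
\label{eq:law}
f_\theta(x):=P_\theta(n=x)
=b(x)\prod_j\left\{\binom{x_j}{x_{j1},\ldots,x_{jS}}\prod_s p_{js}(\theta)^{x_{js}}\right\}.
\end{equation}
Here $0^0=1$, and $b(x)\le1$ is the probability of the initial stratum-by-state counts specified by $x$. It is free of $\theta$.

\subsection{Summary posterior and neural approximation}

Let $\Pi$ be a prior probability distribution on $\Theta$ with density $\pi$. On the event $n=x$, the summary posterior is
\[
\Pi(A\mid S_N)=\Pi(A\mid x)
=\frac{\int_A f_\theta(x)\,\Pi(d\theta)}{\int_\Theta f_\theta(x)\,\Pi(d\theta)}.
\]
AIM approximates it by a density $q_{N,M}=q_{\hat\psi_M}(\cdot\mid S_N)$ on $\mathbb R^m$, learned from $M$ simulated datasets. We use the same symbol for the corresponding measure and write
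\[
K_{N,M}=KL\{\Pi(\cdot\mid S_N)\,\|\,q_{N,M}\}
\]
for the approximation error. The form of the network plays no role below.

\section{Theoretical Properties}
\label{sec:theory}

Let $\theta_0$ be the true parameter. Write $P_0$, $E_0$, and $f_0$ for probability, expectation, and the mass function \eqref{eq:law} under $\theta_0$, and set
\[
A_\varepsilon=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}.
\]

\subsection{Population summary identifiability}

Let $\mu_r^{(g)}(t_k;\theta)$ be the probability that a subject of stratum $g$ is in state $r$ at $t_k$. The population summary $S^*(\theta)$ lists these occupancy probabilities, the joint probabilities $\mu_r^{(g)}(t_{k-1};\theta)\,p_{js}(\theta)$ for $j=(k,g,r)$, and stratum weights that are free of $\theta$.

Call the row $(k,g,r)$ \emph{reachable} if $\mu_r^{(g)}(t_{k-1};\theta_0)>0$, and let $\mathcal R$ be the set of reachable rows. These are the rows used for identification.

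\begin{lemma}[Reachable rows identify the parameter]
\label{lem:rows}
If $S^*$ is injective and $\theta\ne\theta_0$, then $p_j(\theta)\ne p_j(\theta_0)$ for some $j\in\mathcal R$.
\end{lemma}

\begin{proof}
Suppose that all reachable rows agree under $\theta$ and $\theta_0$. The occupancy probabilities agree at $t_0$. If they agree at $t_{k-1}$, so do the joint probabilities for interval $k$, since unreachable rows have weight zero. Summing over origin states gives agreement at $t_k$. By induction $S^*(\theta)=S^*(\theta_0)$, so $\theta=\theta_0$.
\end{proof}

\subsection{Summary posterior consistency}

The following is Theorem~1 of \citet{zhu2026}, with their labels for the conditions.

\begin{theorem}[Summary posterior consistency]
\label{thm:summary}
Assume the following.
\begin{enumerate}
\item[(C1)] $\Theta$ is compact and has $\theta_0$ as an interior point.
\item[(C2)] Near $\theta_0$, the prior density is continuous and positive.
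\item[(C3)] The counts follow the product-multinomial law \eqref{eq:law}.
\item[(C4)] Each $p_j(\theta)$ is continuous in $\theta$, its support is free of $\theta$, and its nonzero entries are bounded away from zero.
\item[(C5)] The map $S^*$ is injective.
\item[(C6)] For each $j\in\mathcal R$, the ratio $n_j/N$ converges in $P_0$-probability to a constant $\rho_j>0$.
\end{enumerate}
Then $\Pi(A_\varepsilon\mid S_N)\to0$ in $P_0$-probability for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Fix $0<c<\min_{j\in\mathcal R}\rho_j$. By the Cauchy--Schwarz inequality, the affinity
\[
h_j(\theta)=\sum_s\sqrt{p_{js}(\theta)\,p_{js}(\theta_0)}
\]
is at most one, with equality only if $p_j(\theta)=p_j(\theta_0)$. By Lemma~\ref{lem:rows}, the continuous function $\min_{j\in\mathcal R}h_j(\theta)^c$ is less than one on the compact set $A_\varepsilon$, so it is bounded there by some $a\in(0,1)$. By continuity again,
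\[
U=\{\theta\in\Theta:\ p_{js}(\theta)\ge a^{1/T}p_{js}(\theta_0)\text{ for all }j,s\}
\]
is a neighborhood of $\theta_0$, so $\Pi(U)>0$.

Consider a table $x$ with $f_0(x)>0$ and $x_j\ge cN$ for all $j\in\mathcal R$. For $\theta\in A_\varepsilon$,
\begin{equation}
\label{eq:affinity}
\sqrt{f_\theta(x)f_0(x)}
\le\prod_j\left\{\binom{x_j}{x_{j1},\ldots,x_{jS}}
\prod_s\bigl(p_{js}(\theta)p_{js}(\theta_0)\bigr)^{x_{js}/2}\right\}
\le\prod_j h_j(\theta)^{x_j}\le a^N,
\end{equation}
because the factor in braces is one term in the multinomial expansion of $h_j(\theta)^{x_j}$. For $\theta\in U$ we have $f_\theta(x)/f_0(x)\ge a^N$, because the entries of $x$ sum to $NT$. Bayes' formula now gives
\begin{equation}
\label{eq:square}
f_0(x)^2\,\Pi(A_\varepsilon\mid x)
=\frac{\int_{A_\varepsilon}f_\theta(x)f_0(x)\,\Pi(d\theta)}
{\int_\Theta\{f_\theta(x)/f_0(x)\}\,\Pi(d\theta)}
\le\frac{a^{2N}}{a^N\,\Pi(U)}.
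\end{equation}
A probability is at most its square root, so $f_0(x)\Pi(A_\varepsilon\mid x)\le a^{N/2}/\sqrt{\Pi(U)}$. Sum over the at most $(N+1)^D$ such tables, and bound the posterior probability by one for all other tables:
\begin{equation}
\label{eq:finite}
E_0\,\Pi(A_\varepsilon\mid S_N)
\le\frac{(N+1)^D\,a^{N/2}}{\sqrt{\Pi(U)}}
+P_0\Bigl(\min_{j\in\mathcal R}n_j<cN\Bigr).
\end{equation}
The first term tends to zero since $a<1$, and the second by (C6). Markov's inequality completes the proof.
\end{proof}

\begin{remark}
The proof uses nothing about $\mathcal R$ beyond the conclusion of Lemma~\ref{lem:rows}. It therefore applies unchanged if (C6) is imposed on any other set of rows that identifies $\theta_0$. From (C4) it uses only continuity, and from the prior only that every neighborhood of $\theta_0$ has positive mass. The ratios $n_j/N$ need not converge, provided that the last term of \eqref{eq:finite} tends to zero for some $c>0$.
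\end{remark}

\subsection{Neural posterior consistency}

We next recover Theorem~3 of \citet{zhu2026}. As in that result, accuracy of the network is a hypothesis, so their Theorem~2 on training is not needed. Limits may be taken jointly in $N$ and $M$, or with $M\to\infty$ first and then $N\to\infty$. The conclusions hold in the same sense as the hypothesis.

\begin{theorem}[Neural posterior consistency]
\label{thm:neural}
Assume (C1)--(C6) and $K_{N,M}\to0$ in probability. Then, for every $\varepsilon>0$,
\[
q_{N,M}(\|\theta-\theta_0\|\ge\varepsilon)\stackrel p\longrightarrow0.
\]
That is, $q_{N,M}$ converges weakly to the point mass at $\theta_0$, in probability.
\end{theorem}

\begin{proof}
Write $q=q_{N,M}$, let $\pi_N$ be the summary posterior density, and put $B=\Theta\setminus A_\varepsilon$. We use the standard comparison of divergence and affinity \citep[Section~2.4]{tsybakov2009}. Integrate $1+\log u\le u$, with $u=\sqrt{q/\pi_N}$, against $\pi_N$. Then apply the Cauchy--Schwarz inequality on $B$ and on $A_\varepsilon$ to obtain
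\[
1-\tfrac12K_{N,M}\le\int_\Theta\sqrt{\pi_Nq}\,d\theta
\le\sqrt{q(B)}+\sqrt{\Pi(A_\varepsilon\mid S_N)}.
\]
Since $\sqrt{q(B)}\le\{1+q(B)\}/2$, it follows that
\begin{equation}
\label{eq:neural}
q(\|\theta-\theta_0\|\ge\varepsilon)\le1-q(B)
\le K_{N,M}+2\sqrt{\Pi(A_\varepsilon\mid S_N)}.
\end{equation}
Both terms on the right vanish in probability, the second by Theorem~\ref{thm:summary}.
\end{proof}

\subsection{Posterior mean consistency}

The same inequality yields Theorem~4 of \citet{zhu2026}.

\begin{theorem}[Posterior mean consistency]
\label{thm:mean}
In the setting of Theorem~\ref{thm:neural}, the estimator $\hat\theta_N=\int_\Theta\theta\,q_{N,M}(\theta)\,d\theta$ converges in probability to $\theta_0$.
\end{theorem}

\begin{proof}
Let $L=\max_{\theta\in\Theta}\|\theta\|$. With $q$ and $B$ as above,
\[
\|\hat\theta_N-\theta_0\|
\le\int_{\mathbb R^m}\|\theta\,\mathbf 1_\Theta(\theta)-\theta_0\|\,q(\theta)\,d\theta
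\le\varepsilon+2L\{1-q(B)\}.
\]
The last term vanishes in probability by \eqref{eq:neural}, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Like earlier consistency proofs, ours uses prior mass near the truth and separation of distant parameters. The saving lies in the remaining task, which is to control the likelihood of all distant parameters together. Table~\ref{tab:comparison} lists what each approach uses for this purpose.

\begin{table}[htbp]
\centering
\small
\caption{Tools used to control the likelihood away from the true parameter.}
\label{tab:comparison}
\begin{tabular}{p{0.36\textwidth}p{0.56\textwidth}}
\toprule
Proof & Tools \\
\midrule
\citet{zhu2026} & Law of large numbers for the cells, uniform convergence of the log-likelihood, and analysis of its limit \\
\citet{diaconis1990} & Entropy bounds around the empirical frequencies, to be combined with a law of large numbers \\
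\citet{schwartz1965} & Tests with exponentially small errors \\
\citet{walkerhjort2001} & Affinity and an asymptotic bound on the maximized likelihood ratio \\
\citet{walker2004} & Affinity, a covering of the parameter space, and a recursion for predictive densities \\
\citet[Theorem~3.9]{choi2008} & Affinity and a uniform strong law \\
This paper & Affinity and the number of tables \\
\bottomrule
\end{tabular}
\end{table}

Inequalities \eqref{eq:affinity} and \eqref{eq:square} are deterministic. They hold for every table with enough subjects at risk, however atypical its transition frequencies may be. An atypical table can produce a misleading posterior, but \eqref{eq:square} shows that it must then have small probability. Consequently we never need to show that the observed transition frequencies approach their expectations. The random row totals, the dependence between intervals, and the structural zeros also need no separate treatment.

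The method has limits. We have not optimized \eqref{eq:finite}, and its polynomial factor makes it too crude for choosing a sample size. The counting step relies on the fixed schedule and finite set of strata, as does the theorem being reproved. For continuous covariates or irregular visits, the general methods in Table~\ref{tab:comparison} remain the natural tools.

\appendix
\section{Checking the identifiability condition}
\label{app:identifiability}

Condition (C5) is a hypothesis of Theorem~\ref{thm:summary}, so the proofs above do not depend on this appendix. For completeness we derive it from conditions on the design. The first part follows the argument for Lemma~2 of \citet{zhu2026}.

\begin{lemma}[Design conditions for identifiability]
\label{lem:design}
Suppose that the vectors $(1,\bar z_g^\top)$ span $\mathbb R^{p+1}$ and that, in each stratum, the reachable rows determine $Q_g(\theta)$. Then $S^*$ is injective. The second assumption holds if the transition graph is acyclic and, in each stratum, every nonabsorbing state is the origin of a reachable row.
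\end{lemma}

\begin{proof}
The zero pattern of the transition matrices depends only on the graph, so the same rows have positive occupancy under every $\theta$. Dividing joint probabilities by occupancy probabilities recovers these rows from $S^*(\theta)$, and hence recovers each $Q_g(\theta)$. The logarithms of its intensities are $\beta_{rs,0}+\bar z_g^\top\beta_{rs}$, and these determine $\theta$ by the spanning assumption.

For the last assertion, a state with positive occupancy at one visit has positive occupancy at all later visits. The reachable rows therefore include every nonabsorbing row of $P=\exp\{(t_T-t_{T-1})Q_g\}$, and the absorbing rows are known. An acyclic graph makes $Q_g$ triangular after reordering the states, so $Q_g$ has real eigenvalues and $P$ has positive ones. A matrix with no eigenvalue in $(-\infty,0]$ has exactly one logarithm whose eigenvalues have imaginary parts in $(-\pi,\pi)$ \citep[Theorem~1.31]{higham2008}. Thus $P$ determines $Q_g$.
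\end{proof}

\begin{remark}
Conditions (I1) and (I2) of \citet{zhu2026} ask for reachability in some stratum and for the interval matrices to determine the generator. Their proof applies (I2) to the rows recovered from $S^*$, which is the reading adopted in Lemma~\ref{lem:design}. This reading is needed. Take the graph $1\to2$ and two strata with covariate values $0$ and $1$, whose subjects start in states $1$ and $2$ respectively. The design has full rank, state $1$ is reachable in the first stratum, and the full interval matrices determine both generators. Yet the slope $\beta_{12}$ does not affect the law of the data, so (C5) fails.
\end{remark}

\end{document}
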